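\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dominant-Strategy Markets for Non-Preemptive Loads: Logarithmic Thickness Suffices under a Price Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite electricity market is considered in which strategic non-preemptive loads and generators each have a private duration, constant power level and value for every start time. The operator settles any imbalance at a known convex cost. When the marginal balancing cost is capped, we give a deterministic mechanism that is truthful in dominant strategies, individually rational and never in deficit. Its welfare loss, per unit of energy traded in the relaxed optimum, is at most $54\sqrt{\Lambda/\beta}$ times the cap. Here $\beta$ is the average traded power in units of the largest permitted power level, and $\Lambda$ is logarithmic in the longest permitted duration. The bound has no further dependence on the horizon. For piecewise quadratic costs, the mechanism runs in polynomial time. For loads alone the cap can be dropped, and hard capacity limits imposed: if each of $T$ slots has free supply for $B\geq 2T$ loads, the same construction attains a $1-2T/B$ fraction of optimal welfare. Finally, for $M$ participants with arbitrary bounded power profiles under a price cap, we show that the best worst-case loss on long horizons is of order $\sqrt M$ per slot, computation aside. The lower bound holds even for randomized Bayesian mechanisms.
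\end{abstract}

\begin{IEEEkeywords}
Power systems economics, demand response, mechanism design, nonconvex markets
\end{IEEEkeywords}

\section{Introduction}

As renewable generation grows, grid operators increasingly rely on moving demand toward the hours in which power is plentiful. Much of this demand is \emph{non-preemptive}. An appliance cycle or an industrial batch may start at many different times, but must run to completion once started. Generators with minimum run times have the same feature. Only the owner of such a resource knows what each start time is worth, so the operator must design a market in which it pays to say.

Dahlin and Jain \cite{DJ} price non-preemptive loads through a convex relaxation of the scheduling problem. They obtain an efficient competitive equilibrium in start time probabilities, together with a mechanism implementing it. Participants are assumed to take prices as given, and the probabilities become a schedule when each load is replicated infinitely often. Finite populations and strategic behavior are left open.

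Both issues are made harder by the number of commodities. Every time slot is a separate good, and a non-preemptive load treats adjacent slots as complements and distant slots as substitutes. A local market can easily have more slots than it has devices running at any one time. Limit theorems for a fixed number of goods say little about this case. We therefore ask: How thick must a market be before price taking can be replaced by dominant strategies, without lotteries or subsidy? Must the required thickness grow with the horizon?

Some loss is unavoidable when both sides of a market are strategic \cite{MS}. For one good and single-unit traders, McAfee's double auction \cite{McAfee} gives up at most one trade, and the idea extends to other single-valued traders \cite{GGP}. For several goods, the randomized mechanism of \cite{SHA} is asymptotically efficient and needs no outside supply. However, it assumes gross substitutes and single-good sellers, and its bound grows exponentially with the number of goods. The markup mechanism of Milgrom and Watt \cite{MW}, applied to electricity in \cite{ABDK}, allows nonconvex preferences and avoids deficits, but is only asymptotically incentive compatible.

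When only loads are strategic, the Vickrey--Clarke--Groves (VCG) mechanism \cite{Clarke} is efficient, but requires the solution of an NP-hard problem. Consider $T$ goods with $B$ copies each, where $B$ is at least a large multiple of $\log T$. Lavi and Swamy \cite{LS} obtain nearly optimal welfare with a randomized mechanism that is truthful in expectation. For deterministic polynomial time mechanisms, the known ratios are $O(\log T)$ for bidders with several alternatives \cite{BGN}, and about $e/(e-1)$ for single-minded bidders \cite{AGG}. Truthful approximation schemes are known when the number of goods is constant \cite{KTV}.

Closest to this work in method are \cite{LS}, which applies VCG to a relaxation, \cite{MW}, which pays for nonconvexities with a markup, and Dobzinski and Ovadia \cite{DO}, who add a potential function to the VCG objective so that payments cover costs. We use all three ideas, as well as the Shapley--Folkman observation that few participants need be fractional \cite{Starr}. For single-minded bidders, one may simply discard the fractional winners of a linear program \cite{MN}. This fails for a flexible load, which could avoid being discarded by hiding a start time. Instead, we offer each participant the VCG prices of the relaxation, but only for whole schedules.

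\subsection{Statement of Contributions}

All of our mechanisms are deterministic and use no prior. Truthfulness, individual rationality and the absence of a deficit hold exactly, for every profile of reports.
\begin{itemize}
\item We show that restricting relaxed VCG prices to whole schedules implements the relaxed optimum for every participant that is not fractional in it (Section \ref{sec:relax}).
\item For strategic loads and generators of constant power, under a price cap, we show that $O(\delta^{-2}\log(2\overline\tau))$ full-size participants per slot suffice for a loss of at most $\delta$ times the cap per unit of energy. Here $\overline\tau$ bounds the durations. The horizon and the preferences over start times are arbitrary (Theorem \ref{thm:main}).
\item For loads alone, with free supply for $B\geq2T$ loads per slot, we obtain a $1-2T/B$ fraction of optimal welfare without a price cap (Theorem \ref{thm:loads}). For multi-unit combinatorial auctions with explicit bids and $2T/\delta$ copies of each good, this improves the deterministic guarantee from logarithmic to $1-\delta$.
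\item For arbitrary bounded power profiles under a price cap, we determine the best worst-case loss on long horizons up to a constant factor (Theorems \ref{thm:upper} and \ref{thm:lower}). In particular, no multiplicative guarantee of McAfee's type holds for such profiles uniformly in the horizon.
\end{itemize}
The mechanisms of Theorems \ref{thm:main} and \ref{thm:loads} run in polynomial time for piecewise quadratic costs. No such claim is made for Theorem \ref{thm:upper}. The lower bound uses time-varying power, so it does not show that Theorem \ref{thm:main} is tight.

\section{Problem Formulation}

The market has $M$ strategic participants and an independent system operator (ISO), all at a single bus. There are $T$ time slots of unit length. A \emph{profile} is a vector $x\in\R^T$ of net consumption, and its \emph{energy} is $e(x)=\|x\|_1$. We write $z^+=\max\{z,0\}$, and $\one$ for the vector of ones.

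\subsection{Market Entities}

Participant $i$ has a finite list $X_i$ of profiles, containing $0$, and a value function $v_i:X_i\to\R$ with $v_i(0)=0$. Both are private. If assigned $x$ and charged $\pi$, its utility is $v_i(x)-\pi$. Assigned profiles are binding, and a profile outside $X_i$ has value $-\infty$.

\subsubsection{Loads}
A non-preemptive load has a duration $\tau_i$ and a power level $l_i>0$. Each of its nonzero profiles is a \emph{block}, equal to $l_i$ on $\tau_i$ consecutive slots and to zero elsewhere. The acceptable start times and their values are arbitrary. This includes the model of \cite{DJ}, in which the value is a service utility less disutilities for starting early or ending late.

\subsubsection{Generators}
A non-preemptive generator is described in the same way, with blocks of height $-l_i$. Its value for a block is the negative of its cost.

A \emph{block market} consists of such loads and generators, with public bounds $l_i\leq\overline l$ and $\tau_i\leq\overline\tau\leq T$. We let
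\[
\Lambda=1+\lfloor\log_2\overline\tau\rfloor .
\]

\subsubsection{ISO}
The ISO meets aggregate net consumption $z\in\R^T$ at a publicly known cost
\[
C(z)=\sum_t c_t(z_t),
\]
where each $c_t:\R\to\R\cup\{+\infty\}$ is closed, convex and nondecreasing, with $c_t(0)=0$. A thermal unit with cost $c$ and renewable output $g_t$, as in \cite{DJ}, gives $c_t(z)=c((z-g_t)^+)-c(0)$. Infinite values express capacity limits. In Sections \ref{sec:block} and \ref{sec:general} we assume that emergency power is always available at some finite price.

\begin{assumption}[Price cap]\label{as:cap}
Each $c_t$ is finite, and its slopes lie in $[0,\overline p]$.
\end{assumption}

\subsection{The Social Planner's Problem}

A \emph{schedule} $\mathbf x=(x_1,\dots,x_M)$ selects $x_i\in X_i$ for each $i$. The planner's problem is
\[
(\text{SPP})\qquad \max_{\mathbf x}\quad W(\mathbf x)=\sum_i v_i(x_i)-C\Big(\sum_i x_i\Big).
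\]

\begin{definition}\label{def:mech}
A \emph{mechanism} maps reported lists and values to a schedule $\mathbf x$ and payments $\pi_1,\dots,\pi_M$. It is \emph{truthful} if, whatever the others report, each participant maximizes its utility by reporting $(X_i,v_i)$. It is \emph{individually rational} if that report always yields nonnegative utility. It is \emph{deficit-free} if $\sum_i\pi_i\geq C(\sum_i x_i)$ for all reports.
\end{definition}

Any budget surplus stays with the ISO and is counted in welfare.

\section{Convex Relaxation and Pricing}\label{sec:relax}

A \emph{relaxed schedule} $\mu$ gives each participant a probability vector $(\mu_{ix})_{x\in X_i}$. Participant $i$ is \emph{integral} if some $\mu_{ix}=1$, and \emph{fractional} otherwise. The relaxed planner's problem is
\[
(\text{SPP-R})\qquad \max_\mu\quad W(\mu)=\sum_{i,x}\mu_{ix}v_i(x)-C\Big(\sum_{i,x}\mu_{ix}x\Big).
\]
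Its optimal value $W^R$ is at least that of (SPP). We write $E(\mu)=\sum_{i,x}\mu_{ix}e(x)$ for the energy traded in $\mu$.

\subsection{The Pricing Problem}

Prices will come from a modified relaxation. Before seeing any reports, the ISO announces a finite set of \emph{tariffs}. Tariff $k$ consists of a fee $f_k(x)$ for each possible profile, a vector $a_k(x)\in\R^T$ that stands in for $x$, and a closed convex cost $H_k$. We require $f_k(0)=0$, $a_k(0)=0$ and $H_k(0)<\infty$. With $Z_k(\mu)=\sum_{i,x}\mu_{ix}a_k(x)$, the pricing problem is
\[
(\text{PP})\qquad \max_{k,\mu}\quad \Phi_k(\mu)=\sum_{i,x}\mu_{ix}\big(v_i(x)-f_k(x)\big)-H_k(Z_k(\mu)).
\]
Denote its optimal value by $\Phi^*$. For each participant $i$ and each possible profile $x$, define
\begin{align}
G_i(x)&=\max_{k,\mu_{-i}}\Big\{\sum_{j\neq i}\sum_y\mu_{jy}\big(v_j(y)-f_k(y)\big)-f_k(x)-H_k\big(a_k(x)+Z_k(\mu_{-i})\big)\Big\},\label{eq:G}\\
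P_i(x)&=G_i(0)-G_i(x).\label{eq:P}
\end{align}
Thus $P_i(x)$ is the cost to the rest of the relaxed market of giving $i$ the whole of $x$. It does not depend on the report of $i$, and $P_i(0)=0$.

\begin{lemma}\label{lem:menu}
Let $(k,\mu^*)$ solve (PP), and let $Z=Z_k(\mu^*)$.
\begin{enumerate}
\item[(a)] If $\mu^*_{ix}=1$, then $x$ maximizes $v_i-P_i$ over $X_i$, and
\begin{equation}\label{eq:pay}
P_i(x)\geq f_k(x)+H_k(Z)-H_k(Z-a_k(x)).
\end{equation}
\item[(b)] Suppose that all tariffs have finite costs. Then for every $i$ and $x$, the price $P_i(x)$ lies between the infimum and the supremum of $f_{k'}(x)+H_{k'}(Y+a_{k'}(x))-H_{k'}(Y)$ over tariffs $k'$ and $Y\in\R^T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $y\in X_i$, the quantity $v_i(y)+G_i(y)$ is the optimal value of (PP) under the constraint $\mu_{iy}=1$. It is at most $\Phi^*$, with equality at $y=x$. Hence $x$ maximizes $v_i-P_i$, and $(k,\mu^*_{-i})$ attains $G_i(x)$. Using this pair as a candidate for $G_i(0)$ gives \eqref{eq:pay}.

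In (b), the lower bound follows by using a maximizer for $G_i(x)$ as a candidate for $G_i(0)$. The upper bound follows by doing the reverse.
\end{IEEEproof}

The next lemma is the standard count of fractional variables in a basic solution.

\begin{lemma}\label{lem:sparse}
Let $k$ be an optimal tariff in (PP). Partition the participants into groups, and let $V_j$ be a linear subspace containing $a_k(x)$ for all $x\in X_i$ and all $i$ in group $j$. Then (PP) has a solution $(k,\mu^*)$ with at most $\dim V_j$ fractional participants in each group $j$.
\end{lemma}
\begin{IEEEproof}
Start from any solution with tariff $k$. For a group with $n$ members, maximize their total value net of fees while holding their contribution to $Z_k$ fixed. This preserves optimality in (PP). It is a linear program whose equality constraints have rank at most $n+\dim V_j$, so an optimal vertex has at most that many positive entries. Every member accounts for at least one, and every fractional member for at least two. Repeat for each group.
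\end{IEEEproof}

\subsection{The Mechanism}

Given the tariffs, the mechanism \texttt{MENU-SCHED} proceeds as follows. Unspecified ties are broken by a fixed rule.
\begin{enumerate}
\item Each participant reports a list of profiles and their values.
\item The ISO computes a solution $(k,\mu^*)$ of (PP) as in Lemma \ref{lem:sparse}, and the prices \eqref{eq:P}.
\item Each integral participant receives its profile $x_i$ in $\mu^*$. Each fractional participant receives a profile $x_i$ maximizing $v_i-P_i$ over its list.
\item Participant $i$ pays $\pi_i=P_i(x_i)$, and the ISO meets the net consumption $\sum_i x_i$.
\end{enumerate}

\begin{proposition}\label{prop:ic}
For any tariffs, \texttt{MENU-SCHED} is truthful and individually rational.
\end{proposition}
\begin{IEEEproof}
Whatever $i$ reports, it receives some profile $x$ at the price $P_i(x)$, and it cannot affect the function $P_i$. By step 3 and Lemma \ref{lem:menu}(a), a truthful report yields a profile maximizing $v_i-P_i$. This maximum is at least $v_i(0)-P_i(0)=0$.
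\end{IEEEproof}

\begin{remark}
Revealing flexibility never raises the bill of a served load, in the following sense. Fix the other reports, and let the load's blocks have values $U-\alpha d(x)$. Suppose that it receives blocks $x$ and $x'$ at weights $0\leq\alpha<\alpha'$. Then $\alpha d(x)+P_i(x)\leq\alpha d(x')+P_i(x')$ and $\alpha' d(x')+P_i(x')\leq\alpha' d(x)+P_i(x)$. Multiplying these by $\alpha'$ and $\alpha$ and adding gives $P_i(x)\leq P_i(x')$.
\end{remark}

\section{Market Mechanism for Finite Block Markets}\label{sec:block}

We now choose tariffs for a block market under Assumption \ref{as:cap}. In the construction and proofs, units are chosen so that $\overline l=\overline p=1$.

Three difficulties must be addressed. First, (SPP-R) may leave $T$ participants fractional, each with energy up to $\overline\tau$. We therefore describe long blocks on coarse time grids, so that few of them can be fractional. Second, VCG pays each participant for its effect on prices, which causes a deficit. We limit this effect by smoothing the cost, and recover it with a fee. Third, a small fee suffices only when volume is large, and volume is not known in advance. We therefore let (PP) choose among several fees, with a larger fixed charge attached to each smaller fee.

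\subsection{Tariffs}

Tariff $0$ sells energy at the cap and buys it at zero. That is, $f_0(x)=\sum_t x_t^+$, $a_0=0$ and $H_0=0$.

For $k=1,\dots,\lceil\log_2M\rceil$, put
\[
\eps_k=2^{-k},\qquad D_k=\Lambda T/\eps_k .
\]
A block has \emph{class} $j$ if its duration lies in $[2^j,2^{j+1})$, so there are $\Lambda$ classes. For class $j$, divide the horizon into consecutive cells of $h_{jk}=2^{\max\{j-k,0\}}$ slots, the last possibly shorter. For a block $x$ of class $j$, let $a_k(x)$ be obtained by averaging $x$ over each of these cells. Then
\begin{equation}\label{eq:grid}
\|a_k(x)\|_1=e(x),\qquad \|a_k(x)\|_2^2\leq e(x),\qquad \|a_k(x)-x\|_1\leq\eps_k e(x).
\end{equation}
The first two statements hold because the entries of $x$ have one sign and magnitude at most $1$. The third is trivial if $h_{jk}=1$. Otherwise, let $x$ have level $l$ and duration $\tau$, so that $h_{jk}\leq\eps_k\tau$. The block partly covers at most two cells. Covering a fraction $\theta$ of a cell contributes an error of at most $2\theta(1-\theta)h_{jk}l\leq h_{jk}l/2$.

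Next, let
\[
C_k(z)=\min_{u\in\R^T}\Big\{C(z-u)+\frac{\eps_k}{2}\|u\|_2^2\Big\}
\]
be the Moreau envelope of $C$. It is convex and differentiable, and its gradient is $\eps_k$-Lipschitz \cite{Moreau}. Since the slopes of $C$ lie in $[0,1]$, the gradient lies in $[0,1]^T$, and
\begin{equation}\label{eq:smooth}
C_k\leq C\leq C_k+\frac{T}{2\eps_k}\leq C_k+\frac{D_k}{2}.
\end{equation}
Tariff $k$ uses the vectors $a_k(x)$, together with
\[
f_k(x)=3\eps_ke(x),\qquad H_k=C_k+160D_k .
\]
In Lemma \ref{lem:sparse}, participants are grouped by class. For $k\geq1$, the subspace $V_j$ consists of the vectors that are constant on each cell of class $j$. For $k=0$, it is $\{0\}$.

\subsection{Budget and Welfare}

\begin{theorem}\label{thm:main}
In any block market satisfying Assumption \ref{as:cap}, \texttt{MENU-SCHED} with the above tariffs is truthful, individually rational and deficit-free. Under truthful reports, its schedule $\mathbf x$ satisfies
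\begin{equation}\label{eq:main}
W(\mathbf x)\geq W(\mu)-54\,\overline p\,\sqrt{\Lambda\,T\,\overline l\,E(\mu)}
\end{equation}
for every relaxed schedule $\mu$. If the $c_t$ are piecewise quadratic and all data are rational, the mechanism runs in time polynomial in $T$ and the input length.
\end{theorem}

To interpret \eqref{eq:main}, let $\mu$ solve (SPP-R), and define the \emph{thickness} $\beta=E(\mu)/(T\overline l)$. This is the average power traded, in units of one full-size participant. For $\beta>0$,
\[
\frac{W^R-W(\mathbf x)}{\overline p\,E(\mu)}\leq54\sqrt{\frac{\Lambda}{\beta}} .
\]
The mechanism need not know $\beta$, and no two participants need be alike. In the $N$-fold replicated economy of \cite{DJ}, under a price cap, $\overline l$ scales as $1/N$ and the loss is $O(N^{-1/2})$.

The proof rests on the following lemma. It shows that (PP) selects a small fee only when there is enough volume to pay for the fractional participants. Let $(k,\mu^*)$ be the solution computed in step 2, with integral participants $I$ and fractional participants $F$. Put
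\[
E_I=\sum_{i\in I}e(x_i),\qquad E_F=\sum_{i\in F}l_i\tau_i .
\]

\begin{lemma}\label{lem:volume}
If $k\geq1$, then $E_F\leq4D_k$ and $\eps_kE_I\geq11D_k$.
\end{lemma}
\begin{IEEEproof}
Since $h_{jk}\leq T$, Lemma \ref{lem:sparse} leaves at most $\lceil T/h_{jk}\rceil\leq2T/h_{jk}$ fractional participants in class $j$. Each has $l_i\tau_i\leq2^{j+1}\leq2h_{jk}/\eps_k$. Summing over classes gives $E_F\leq4D_k$.

Write $E=E(\mu^*)$ and $Z_{k'}=Z_{k'}(\mu^*)$. Optimality of $k$ gives $\Phi_k(\mu^*)\geq\Phi_{k-1}(\mu^*)$. Suppose first that $k\geq2$. By \eqref{eq:grid}, we have $\|Z_{k-1}-Z_k\|_1\leq3\eps_kE$. Hence, by \eqref{eq:smooth},
\[
C_{k-1}(Z_{k-1})\leq C(Z_k)+3\eps_kE\leq C_k(Z_k)+D_k/2+3\eps_kE .
\]
Passing from tariff $k-1$ to tariff $k$ lowers the fees by $3\eps_kE$ and raises the fixed charge by $80D_k$. Therefore
\[
0\leq\Phi_k(\mu^*)-\Phi_{k-1}(\mu^*)\leq6\eps_kE+D_k/2-80D_k .
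\]
If $k=1$, then $-C_1(Z_1)\leq E+D_1/2$, and the fees of tariff $0$ total at most $E$. Therefore
\[
0\leq\Phi_1(\mu^*)-\Phi_0(\mu^*)\leq E-\tfrac32E+E+D_1/2-160D_1 .
\]
In both cases $\eps_kE\geq13D_k$. Finally, $E\leq E_I+E_F$ and $\eps_kE_F\leq2D_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Truthfulness and individual rationality follow from Proposition \ref{prop:ic}. We show that there is no deficit and that $W(\mathbf x)\geq\Phi^*$, and then bound $\Phi^*$ from below. Let $z=\sum_ix_i$.

If $k=0$, all participants are integral. By \eqref{eq:pay} and the price cap, $\sum_i\pi_i\geq\sum_if_0(x_i)\geq C(z)$. The second inequality also gives $W(\mathbf x)\geq\Phi^*$.

Now let $k\geq1$. Write $\eps=\eps_k$, $D=D_k$, $Z=Z_k(\mu^*)$ and $p=\nabla C_k(Z)\in[0,1]^T$. By \eqref{eq:grid}, $\|z-Z\|_1\leq\eps E_I+2E_F$. With \eqref{eq:smooth}, this gives
\begin{equation}\label{eq:cost}
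C(z)\leq C_k(Z)+\eps E_I+2E_F+D/2 .
\end{equation}
In every tariff, the fee for $x$ lies in $[0,\frac32e(x)]$, and adding $x$ changes the cost by at most $e(x)$. Lemma \ref{lem:menu}(b) therefore gives, for all $i$ and $x$,
\begin{equation}\label{eq:range}
-e(x)\leq P_i(x)\leq\tfrac52e(x).
\end{equation}

\emph{Budget.} For $i\in I$, combining \eqref{eq:pay}, the smoothness of $C_k$ and \eqref{eq:grid} yields
\[
\pi_i\geq3\eps e(x_i)+p\cdot a_k(x_i)-\frac\eps2\|a_k(x_i)\|_2^2\geq p\cdot a_k(x_i)+\tfrac52\eps e(x_i).
\]
By convexity and $C_k(0)\leq0$,
\[
C_k(Z)\leq p\cdot Z\leq\sum_{i\in I}p\cdot a_k(x_i)+E_F .
\]
By \eqref{eq:range}, the fractional participants pay at least $-E_F$ in total. Thus $\sum_i\pi_i\geq C_k(Z)+\frac52\eps E_I-2E_F$. Subtracting \eqref{eq:cost} and applying Lemma \ref{lem:volume},
\[
\sum_i\pi_i-C(z)\geq\tfrac32\eps E_I-4E_F-\tfrac12D\geq\big(\tfrac{33}{2}-16-\tfrac12\big)D=0 .
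\]

\emph{Realized welfare.} A fractional participant maximizes $v_i-P_i$. So by \eqref{eq:range}, $v_i(x_i)\geq v_i(x)-\frac72l_i\tau_i$ for every $x\in X_i$. Averaging with the weights $\mu^*_{ix}$ and using \eqref{eq:cost},
\begin{align*}
W(\mathbf x)&\geq\sum_{i,x}\mu^*_{ix}v_i(x)-C_k(Z)-\eps E_I-\tfrac{11}2E_F-\tfrac12D\\
&=\Phi^*+\big(3\eps E(\mu^*)-\eps E_I\big)+\big(160D-\tfrac{11}2E_F-\tfrac12D\big)\geq\Phi^* .
\end{align*}

\emph{Value of the pricing problem.} Fix any relaxed schedule $\mu$, and let $E=E(\mu)$. The fees of tariff $0$ equal the energy consumed, while $-C(\sum_{i,x}\mu_{ix}x)$ is at most the energy generated. Hence $\Phi_0(\mu)\geq W(\mu)-E$. If $E\leq80\Lambda T$, then $E\leq9\sqrt{\Lambda TE}$, and \eqref{eq:main} follows.

Otherwise, let $\eps^\circ=\sqrt{40\Lambda T/E}$. Since $80\Lambda T<E\leq MT$, we have $1/M\leq\eps^\circ<1/\sqrt2$. Some tariff $k'\geq1$ therefore has $\eps_{k'}$ within a factor $\sqrt2$ of $\eps^\circ$. By \eqref{eq:grid} and \eqref{eq:smooth},
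\[
W(\mu)-\Phi_{k'}(\mu)\leq4\eps_{k'}E+\frac{160\Lambda T}{\eps_{k'}}\leq\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{640\Lambda TE}\leq54\sqrt{\Lambda TE}.
\]
Restoring units gives \eqref{eq:main}.

\emph{Running time.} For a fixed tariff, (PP) and \eqref{eq:G} are convex quadratic programs of polynomial size. Their variables are $\mu$, $u$ and one variable for each piece of each $c_t$. Such programs can be solved exactly in polynomial time \cite{KTK}. For each tariff we need one program for (PP) and one for each reported profile. The linear programs of Lemma \ref{lem:sparse} also take polynomial time.
\end{IEEEproof}

\section{Extension to Hard Capacity Limits}\label{sec:loads}

When all participants are loads, neither the price cap nor the fees are needed. It is enough to reserve supply for the fractional loads. In this section, each $X_i$ may be any finite subset of $[0,\overline l]^T$ containing $0$. The costs may be infinite, as with the line limit in the two-bus model of \cite{DJ}. We use a single tariff,
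\begin{equation}\label{eq:reserve}
f=0,\qquad a(x)=x,\qquad H(z)=C(z+T\overline l\,\one),
\end{equation}
and a single group in Lemma \ref{lem:sparse}.

\begin{theorem}\label{thm:loads}
Suppose that all profiles lie in $[0,\overline l]^T$, and that $c_t(B\overline l)=0$ for all $t$, where $B\geq2T$. Then \texttt{MENU-SCHED} with tariff \eqref{eq:reserve} is truthful, individually rational and deficit-free, and it respects all capacity limits. Under truthful reports,
\[
W(\mathbf x)\geq\Big(1-\frac{2T}{B}\Big)W^R .
\]
If the $c_t$ are piecewise quadratic where finite and all data are rational, it runs in polynomial time.
\end{theorem}
\begin{IEEEproof}
Take $\overline l=1$. The incentive properties and running time follow as before. Let $Z=Z(\mu^*)$ and $z^I=\sum_{i\in I}x_i$, so that $z^I\leq Z$. At most $T$ loads are fractional, so
\begin{equation}\label{eq:feas}
C\Big(\sum_ix_i\Big)\leq H(z^I)\leq H(Z)<\infty .
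\end{equation}
Order the integral loads, and let $s_i\leq Z$ be the sum of their profiles up to and including $x_i$. Increments of a convex function of one variable are nondecreasing. Applying this in each slot to \eqref{eq:pay} gives $\pi_i\geq H(s_i)-H(s_i-x_i)$. These bounds sum to $H(z^I)-H(0)=H(z^I)$. Since $H$ is nondecreasing, so is each $P_i$, and the fractional loads pay nonnegative amounts. By \eqref{eq:feas}, there is no deficit.

For welfare, we use twice the following consequence of convexity and $C(B\one)=0$:
\begin{equation}\label{eq:scale}
C\big((1-\theta)Y+\theta B\one\big)\leq(1-\theta)C(Y)\qquad\text{for }\theta\in[0,1]\text{ and }C(Y)<\infty .
\end{equation}
First, mix a solution of (SPP-R) with the empty schedule, giving the latter weight $\theta=T/B$. By \eqref{eq:scale}, $\Phi^*\geq(1-T/B)W^R$.

Second, take a maximizer for $G_i(0)$, with aggregate $Y$, and mix it with the empty schedule using $\theta=1/(B-T)$. For any $x\in[0,1]^T$,
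\[
x+(1-\theta)Y+T\one\leq(1-\theta)(Y+T\one)+\theta B\one .
\]
Hence $G_i(x)\geq(1-\theta)G_i(0)$. Since $G_i(0)\leq\Phi^*$, we get $0\leq P_i(x)\leq\Phi^*/(B-T)$. Each fractional load therefore receives a value within $\Phi^*/(B-T)$ of the largest value on its list. Together with \eqref{eq:feas}, this gives
\[
W(\mathbf x)\geq\Big(1-\frac{T}{B-T}\Big)\Phi^*\geq\frac{B-2T}{B-T}\cdot\frac{B-T}{B}\,W^R .
\]
\end{IEEEproof}

\begin{corollary}
Let $0<\delta\leq1$. Consider a combinatorial auction with $T$ goods and at least $2T/\delta$ copies of each, in which every bidder submits an explicit list of alternative sets of goods and their values. Both the sets and the values are private. There is a deterministic, truthful, polynomial time mechanism attaining a $1-\delta$ fraction of optimal welfare.
\end{corollary}
\begin{IEEEproof}
Let $c_t$ be zero up to the supply of good $t$ and infinite beyond it. Since $P_i$ is nondecreasing, a bidder with free disposal gains nothing from a superset of a set on its list.
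\end{IEEEproof}

\section{General Power Profiles}\label{sec:general}

We return to two-sided markets under Assumption \ref{as:cap}, but now allow arbitrary finite lists of profiles. These can describe appliances whose power varies over a cycle, interruptible loads, ramping generators and storage. If computation is set aside, a square root bound still holds. The mechanism is VCG with a modified cost, in the manner of \cite{DO}.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:cap}, and for arbitrary finite lists $X_i\subset\R^T$, there is a deterministic, truthful, individually rational and deficit-free mechanism whose schedule $\mathbf x$ under truthful reports satisfies
\[
W(\mathbf x)\geq W(\mathbf y)-\sqrt2\,\overline p\sum_t\Big(\sum_iy_{it}^2\Big)^{1/2}
\]
for every schedule $\mathbf y$. In particular, if all profiles lie in $[-\overline l,\overline l]^T$, the loss relative to (SPP) is at most $\sqrt2\,\overline p\,\overline l\,T\sqrt M$.
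\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

In McAfee's market, the loss stays bounded as the number of traders grows. One might therefore hope to remove the factor $\sqrt M$. The next theorem shows that this is impossible on long horizons, even under weaker requirements than those of Definition \ref{def:mech}.

\begin{theorem}\label{thm:lower}
Let $M\geq36$ be even, let $T\geq256M$, and let $c_t(z)=z^+$. There is a market of $M/2$ loads and $M/2$ generators with the following properties. Each participant has a single, publicly known nonzero profile, with magnitude $1/2$ or $1$ in every slot. Values are independent and have known two-point distributions. Every mechanism, possibly randomized, that is Bayesian incentive compatible, interim individually rational and deficit-free in expectation
\begin{enumerate}
\item[(a)] has expected welfare at least $T\sqrt M/12288$ below the expected optimum of (SPP), and
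\item[(b)] attains at most a $3/\sqrt M$ fraction of that expected optimum.
\end{enumerate}
An optimal schedule serves at least $M/3$ participants in expectation.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

In this market, the profiles of all participants cancel exactly, while those of any substantially smaller group are far from cancelling. The operator cannot cheaply exclude a participant by also excluding a matching partner. Balance then behaves like a public good, and the free riding identified by Mailath and Postlewaite \cite{MP} appears even though every slot is heavily traded.

\section{Conclusion}

We have studied finite markets of strategic non-preemptive resources. Offering relaxed VCG prices for whole schedules only gives exact dominant strategies without randomization, and affects only the participants left fractional by the relaxation. For blocks under a price cap, describing each duration class on its own time grid limits the energy of those participants, so that logarithmic thickness suffices. For loads alone, supply linear in the horizon gives a multiplicative guarantee under hard capacity limits. For general profiles under a price cap, the square root loss is optimal on long horizons.

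Several questions remain. We do not know whether the factor $\Lambda$ or the square root in Theorem \ref{thm:main} is necessary for blocks, and its constant is too large for the bound to be informative in small markets. It is also open whether logarithmic supply suffices in Theorem \ref{thm:loads}, and whether the bound of Theorem \ref{thm:upper} can be attained in polynomial time. Finally, our prices are personalized, participants do not collude, and the balancing cost is known. Relaxing these features, and treating distribution networks, would bring the mechanism closer to practice.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $\overline p=1$. For $z\in\R$ and $Q\geq0$, define
\[
\psi_t(z,Q)=\min_{u\in\R}\Big\{c_t(z-u)+\frac u2+\sqrt{u^2+2Q}\Big\}.
\]
The price cap gives $c_t(z-u)+u/2\geq c_t(z)-|u|/2$. Hence the minimum is attained, and
\begin{equation}\label{eq:psi}
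c_t(z)\leq\psi_t(z,Q)\leq c_t(z)+\sqrt{2Q}.
\end{equation}
Let $\Psi(\mathbf x)=\sum_t\psi_t\big(\sum_ix_{it},\sum_ix_{it}^2\big)$. The mechanism selects a schedule $\mathbf x$ maximizing $\sum_iv_i(x_i)-\Psi(\mathbf x)$. It charges $\pi_i=\Gamma_i(0)-\Gamma_i(x_i)$, where
\[
\Gamma_i(x)=\max_{\mathbf y_{-i}}\Big\{\sum_{j\neq i}v_j(y_j)-\Psi(x,\mathbf y_{-i})\Big\}.
\]
The function $\Gamma_i$ does not depend on the report of $i$, and $x_i$ maximizes $v_i+\Gamma_i$. So the mechanism is truthful and individually rational. The welfare bound follows from \eqref{eq:psi}. Using $\mathbf x_{-i}$ as a candidate for $\Gamma_i(0)$ gives
\[
\pi_i\geq\Psi(\mathbf x)-\Psi(0,\mathbf x_{-i}).
\]

It remains to show that these differences cover the cost in each slot. Fix $t$, and let $z=\sum_ix_{it}$ and $Q=\sum_ix_{it}^2$. There is nothing to prove if $Q=0$. Otherwise, let $u$ attain $\psi_t(z,Q)$, and put $R=\sqrt{u^2+2Q}$. Optimality of $u$ means that $p=1/2+u/R$ is a subgradient of $c_t$ at $z-u$. Using $u-x_{it}$ as a candidate after $i$ is removed,
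\[
\psi_t(z,Q)-\psi_t(z-x_{it},Q-x_{it}^2)\geq\frac{x_{it}}2+R-\sqrt{R^2-2ux_{it}-x_{it}^2}\geq p\,x_{it}+\frac{x_{it}^2}{2R},
\]
where the last step uses concavity of the square root. The sum over $i$ is at least $pz+Q/(2R)$. On the other hand, the price cap and $c_t(0)=0$ give
\[
c_t(z)\leq c_t(z-u)+u^+\leq p(z-u)+u^+=pz+\frac{|u|R-2u^2}{2R}.
\]
Since $|u|R\leq(u^2+R^2)/2=u^2+Q$, the right side is at most $pz+Q/(2R)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $N=\{1,\dots,M\}$. Put $s_i=1$ for loads and $s_i=-1$ for generators. For $S\subseteq N$, let $d(S)=\min\{|S|,M-|S|\}$.

\emph{Profiles.} Draw $\xi^1,\dots,\xi^T$ independently and uniformly from the vectors in $\{-1,1\}^M$ with sum zero. Set
\[
x_{it}=\frac{3s_i+\xi_i^t}{4},\qquad z^S=\sum_{i\in S}x_i .
\]
The entries of $x_i$ have the sign of $s_i$ and magnitude $1/2$ or $1$, and $z^N=0$. We claim that, with positive probability,
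\begin{equation}\label{eq:rigid}
\|z^S\|_1\geq\frac{T\sqrt{d(S)}}{1024}\qquad\text{for all }S\subseteq N.
\end{equation}

Fix $S$ with $d=d(S)\geq1$, and fix $t$. Choose $d$ disjoint pairs of participants, each with exactly one member in $S$. Call a pair \emph{split} if its two entries in $\xi^t$ differ, and let $J$ be the number of split pairs. Each pair is split with probability at least $1/2$, and $J\leq d$. Hence $\Pr(J\geq d/4)\geq1/3$.

Condition on the set of split pairs and on all entries outside them. Exchanging the entries within a pair preserves the distribution of $\xi^t$. So $4z^S_t$ is a constant plus a sum $Y$ of $J$ independent uniform signs. Since $\Ex Y^2=J$ and $\Ex Y^4\leq3J^2$, the Paley--Zygmund inequality gives $\Pr(|Y|\geq\sqrt J/2)\geq3/16$. By the symmetry of $Y$, we have $|4z_t^S|\geq\sqrt J/2$ with conditional probability at least $3/32$. Thus
\[
\Pr\big(|z_t^S|\geq\sqrt d/16\big)\geq1/32 .
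\]
By the Chernoff bound, the probability that this event occurs in fewer than $T/64$ slots is at most $\exp(-T/256)\leq\exp(-M)$. A union bound over the $2^M$ sets proves the claim. Fix profiles satisfying \eqref{eq:rigid}.

\emph{Values.} Put
\[
A=\frac{T}{2048},\qquad\gamma=\frac{A}{3\sqrt M},\qquad b_i=\frac12\sum_tx_{it},\qquad h(S)=\frac12\|z^S\|_1 .
\]
Then $C(z^S)=\sum_{i\in S}b_i+h(S)$, and by \eqref{eq:rigid},
\begin{equation}\label{eq:h}
h(S)\geq A\sqrt{d(S)}\geq3\gamma\,d(S).
\end{equation}
Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Set $v_i(x_i)=b_i+w_i$, where $w_i=3\gamma$ if $\sigma_i=1$ and $w_i=-\gamma$ otherwise. Serving the set $S$ yields welfare $\sum_{i\in S}w_i-h(S)$. Serving everyone shows that the expected optimum is at least $\gamma M=A\sqrt M/3$. Since welfare is at most $3\gamma|S|$, an optimal set has expected size at least $M/3$.

\emph{Mechanisms.} We use the usual information rent argument \cite{MS}. Let $S$ be the random set served by a mechanism as in the theorem. Conditional on $\sigma_i=\pm1$, let $q_i^\pm$ be the probability that $i\in S$, and let $r_i^\pm$ be the expectation of $\pi_i-b_i1_{\{i\in S\}}$. Individual rationality for the low value gives $r_i^-\leq-\gamma q_i^-$. Incentive compatibility for the high value then gives
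\[
3\gamma q_i^+-r_i^+\geq3\gamma q_i^--r_i^-\geq4\gamma q_i^- .
\]
Since there is no expected deficit,
\[
0\leq\sum_i\frac{r_i^++r_i^-}2-\Ex h(S)\leq\sum_i\frac{3\gamma q_i^+-5\gamma q_i^-}{2}-\Ex h(S).
\]
The expected welfare is $\sum_i(3\gamma q_i^+-\gamma q_i^-)/2-\Ex h(S)$. Adding the nonnegative right side above shows that it is at most
\[
3\gamma\sum_i(q_i^+-q_i^-)-2\,\Ex h(S)=\Ex\Big[6\gamma\sum_{i\in S}\sigma_i-2h(S)\Big].
\]
For every $S$, comparison with the empty set or with $N$ gives $\sum_{i\in S}\sigma_i\leq(\sum_{i\in N}\sigma_i)^++d(S)$. By \eqref{eq:h}, the expected welfare is therefore at most
\[
6\gamma\,\Ex\Big[\Big(\sum_{i\in N}\sigma_i\Big)^+\Big]\leq3\gamma\sqrt M=A .
\]
Comparing with $A\sqrt M/3$ proves (b). For $M\geq36$, the difference is at least $A\sqrt M/6=T\sqrt M/12288$, which proves (a). \hfill$\blacksquare$

\end{document}
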